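# One Behavior Is Enough: Recovering Nonlinear Causal Differentiating Concepts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Which hidden concepts make a language model behave as it does, and can they be found from behavior labels alone? The existing guarantee for causal differentiating concepts needs more behaviors than concepts, a logit-linear decision rule, and pairs of behaviors that differ in a single concept. It bounds neither samples nor running time. We show that one binary behavior can suffice. A concept in our setting is the sign of an unknown polynomial probe of bounded degree. We require that it has a detectable effect, and that some unknown steering intervention flips it while flipping only boundedly many other concepts. Along that intervention the log-density of the activations must be polynomial between steps. Across it, the activation distribution and the rest of the network need no model. We prove that a behavior has $O(n)$ such concepts in dimension $n$, and we give a polynomial-time algorithm whose output list contains all of them. When the behavior is an arbitrary function of thresholded latent factors under an invertible polynomial mixing, the algorithm makes no false discoveries and recovers every factor with a non-negligible average effect, up to permutation, scale and shift. The exponent in the running time does not depend on the number of concepts.

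## 1 Introduction

An interpretability method is most valuable when it finds variables that nobody thought to annotate. We keep one example in view.

**Example 1 (Refusal).** Each prompt produces an activation $h\in\mathbb R^n$, and the language model (LM) either refuses or complies. The decision involves hundreds of correlated concepts. A request counts as *dangerous* when the product of two features, intent and capability, passes a threshold, so no linear probe reads this concept. A *fictional frame* makes refusal less likely for mild requests and more likely for dangerous ones. Part of the decision is not organized into concepts at all. We observe $h$ and one bit.

Goyal et al. (2025) proposed recovering such mediating concepts without concept labels, counterfactual pairs or a hypothesized causal model. They look for *causal differentiating concepts*, which have to change if the behavior is to change. Their analysis assumes a logit-linear rule, more behaviors than concepts, and, for every concept, two behaviors differentiated by that concept alone. They leave differentiating sets of larger size open. With two behaviors, their argument covers one concept.

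There are two reasons to doubt that Example 1 is tractable. Nonlinear alignments can be vacuous: if they are unrestricted, then under mild conditions any network can be aligned with any algorithm (Sutter et al., 2025). Nonlinear concepts are also expensive to learn. For a conjunction of $m$ quadratic concepts under a standard Gaussian, the recent algorithm of Diakonikolas et al. (2026) takes time $n^{O(m)}2^{O_m(\log^3(1/\varepsilon))}$, and statistical query algorithms need $n^{\Omega(m)}$.

We get past both obstacles by bounding the algebraic degree and moving the sparsity assumption from behaviors to interventions. Two behaviors may differ in any number of concepts. We ask only that each concept could be steered without flipping many others. The learner never performs this steering and does not know what it is.

Our contributions are as follows. (1) Moments of bounded order determine a polynomial of degree $O(n)$ that every such concept divides (Theorem 1). (2) All well-conditioned concepts can be listed in polynomial time, with no model for the rest of the network (Theorem 2, our main result). (3) For an arbitrary rule on nonlinearly mixed, dependent, thresholded factors, the list contains only true concepts (Theorem 3). In this model, differentiating sets of every size are resolved into individual concepts.

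## 2 Problem setting

We observe independent pairs $(h,c)$, where $h\in\mathbb R^n$ is an activation and $c\in\{0,1\}$ records whether the behavior occurred. Several behaviors are handled one at a time. We assume that $n\ge2$ and that $h$ has finite moments of all orders.

For a polynomial or a tuple of polynomials, $\|\cdot\|$ is the Euclidean norm of the coefficients. A vector field $X$ acts on functions by $Xp=X\cdot\nabla p$. We fix a degree bound $k$. A *probe* is a nonconstant irreducible real polynomial $f$ with $\deg f\le k$ and $\|f\|=1$. Its concept is $\operatorname{sign}f(h)$, and its *boundary* is $\{f=0\}$. An ordinal concept corresponds to several thresholds of one score.

**Problem.** Find, up to sign, the probes whose concepts mediate $c$. Their number, the rule that combines them and the distribution of $h$ are unknown.

**Key idea.** We first learn the motions of activation space that do *not* cross a concept boundary. Integration by parts expresses this as a linear system in the moments of the data. The solutions lose one direction of motion on each boundary, and a determinant detects the loss.

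## 3 Learning nonlinear differentiating concepts

**Definition 1.** A **steering** is a bijection $\tau=(t,y):\mathbb R^n\to\mathbb R\times\mathbb R^{n-1}$ such that $\tau$ and $\tau^{-1}$ are polynomial of degree at most $k$. It intervenes by changing $t$ while holding $y$ fixed. Its velocity $v=\partial/\partial t$ is a polynomial vector field in $h$ of degree at most $k(k-1)$.

A linear $\tau$ gives the familiar addition of a steering vector. Polynomial additive coupling layers give curved steerings. We use the same symbol for a function of $h$ and for its expression in the coordinates $(t,y)$.

**Assumption 1 (Sparse steering).** For the probe $f$ there are a steering $\tau$ and polynomials $R(h),V(h)$ of degree at most $k$, with $R\cdot vf$ not a multiple of $f$, such that the law of $\tau(h)$ on the event $\{c=1\}$ is
$$M(t,y)\,e^{-V}\,dt\,\nu(dy).\tag{1}$$
Here $\nu$ is any $\sigma$-finite measure, and each $M(\cdot,y)\ge0$ is a step function with finitely many steps, all at zeros of $fR$.

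The polynomial $R$ collects the other concepts that this steering disturbs, so its degree measures sparsity. Both $\nu$ and the dependence of $M$ on $y$ are unrestricted. Different concepts may use unrelated steerings.

For instance, let $h$ be Gaussian with unknown mean and covariance, and let $v$ be a fixed vector. Then (1) allows the behavior to be any random function of the signs of a few quadratic probes that $v$ moves and of *everything* that $v$ leaves fixed.

**Definition 2.** The **effect measure** of $f$ is the signed measure on its boundary given by
$$\int\psi\,d\sigma=\int\sum_{t:\,f(t,y)=0}\big(M(t^+,y)-M(t^-,y)\big)\,\psi\,e^{-V}\,\nu(dy).$$
We assume that $|\sigma|$ has finite moments.

Thus $\sigma$ records what flipping the concept does in each context. It may vanish on most of the boundary, and it may change sign. Put $D=10k^5$ and fix an integer $j$.

**Assumption 2 (Faithfulness).** If $\deg p\le D$ and $\int p\psi\,d\sigma=0$ for all polynomials $\psi$ of degree at most $j$, then $f$ divides $p$.

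This holds with $j=D$ if $\sigma$ has one sign and only multiples of $f$ vanish on its support: take $\psi=p$. Section 4 derives it for effects of mixed sign.

**Definition 3.** A probe satisfying Assumptions 1 and 2 is a **differentiating concept**. It is **$L$-conditioned** if:

- (a) $\|\tau\|,\|\tau^{-1}\|,\|R\|,\|V\|\le L$.
- (b) $\|f-ab\|\ge1/L$ whenever $\deg a,\deg b<\deg f$ and $\deg a+\deg b\le\deg f$.
- (c) For each $p$ of degree at most $D$ there are $b$ of degree at most $D+j$ and $\psi$ of degree at most $j$ with $\|\psi\|\le1$ and $\|p-bf\|\le L\int p\psi\,d\sigma$.
- (d) For $0<\rho\le1/L$, with probability at least $\rho/L$ we have $|f(h)|\le\rho$, $|h|\le L$ and $|R(h)|,|vf(h)|\ge1/L$.

Conditions (a)–(c) hold for some finite $L$ for every differentiating concept. Conditions (b) and (c) quantify irreducibility and faithfulness. Condition (d) says that some prompts lie near places where this concept can be flipped alone.

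**Method.** Let $X$ be a vector field and $q$ a scalar function, both polynomial of degree at most $2k^2$. Define a matrix $A$, acting on their coefficients, by
$$A(X,q)=\big(\mathbb E[c\,(X\varphi+q\varphi)(h)]\big)_{\varphi},\tag{2}$$
where $\varphi$ ranges over monomials of degree at most $D+j$. Let $E_x$ be the evaluation map $(X,q)\mapsto X(x)$.

The algorithm uses radii $r_1\gg r_2$, which are inverse powers of $L$. It also uses tolerances $\varepsilon'\gg\delta\gg\eta$, each equal to the target accuracy $\varepsilon$ divided by a power of $L$.

1. Estimate $A$ by its sample average $\hat A$, and define
$$S(x)=E_x\big(I+\hat A^\top\hat A/\eta^2\big)^{-1}E_x^\top,\qquad \Delta(x)=\det S(x).\tag{3}$$
2. Draw $\mathrm{poly}(L)/\delta$ *seeds* $x=h+\xi$, each from a fresh activation. The coordinates of $\xi$ are independent and uniform, on $[-r_1,r_1]$ for one randomly chosen index and on $[-r_2,r_2]$ for the rest.
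3. *Accept* a seed if $|x|\le L+1$ and $\max_i|\partial_i\Delta(x)|\ge\Delta(x)/\delta$.
4. At an accepted seed, let $i$ attain this maximum. Locally, the level set of $\Delta$ through $x$ is a graph over the other $n-1$ coordinates. Let $J_xp$ be the vector of Taylor coefficients at $x$, up to order $k^2$, of a polynomial $p$ restricted to this graph. Output a unit-norm $p$ of least degree, at most $k$, with $\|J_xp\|\le\varepsilon'$, if there is one.

Every step is linear algebra on matrices of polynomial size. We evaluate $\Delta$ and its derivatives but never expand it.

**Theorem 1.** *The moments $\mathbb E[c\,h^\alpha]$ with $|\alpha|\le D+j+2k^2$ determine a nonzero polynomial $\Theta$ of degree at most $2k^2n$ that is divisible by every differentiating concept. In particular, there are at most $2k^2n$ such concepts up to sign.*

**Theorem 2.** *For all $k,j$ there is a constant $C$ with the following property. Let $L\ge n$, $(\mathbb E|h|^C)^{1/C}\le L$ and $0<\varepsilon<1$. Using at most $L^C/\varepsilon^2$ samples and arithmetic operations, the algorithm outputs at most $L^C$ polynomials. With probability at least $0.9$, every $L$-conditioned differentiating concept $f$ has an output $\hat f$ with $\min_\pm\|\hat f\pm f\|\le\varepsilon$.*

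The proofs have three ingredients. First, a test function of bounded degree isolates one boundary, however many others there are. It forces every solution of $A(X,q)=0$ to be tangent to that boundary. Second, $\Delta$ has a narrow valley along the boundary, and its level sets follow the valley to high order. This needs no spectral gap in $A$, which matters because the unmodeled part of the network can contribute singular values at every scale. Third, a Taylor expansion at one boundary point determines the whole probe, with a loss that is only polynomial in the dimension. Appendix A gives the proofs.

## 4 Disentangling a full set of concepts

The list in Theorem 2 may contain extra entries. When the behavior is entirely mediated by thresholded factors, there are none, and faithfulness reduces to a nonzero effect.

**Definition 4.** In a **quantized model** the latent factors are $z=\tau(h)$, where $\tau$ and $\tau^{-1}$ are polynomial of degree at most $k$. Each factor has at most $k$ thresholds, and nuisance factors have none. Let $s(z)$ record which interval each factor lies in. On $\{c=1\}$, the density of $z$ is
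$$M(s(z))\,e^{-V(z)},$$
where $\deg V\le k$ and $M\ge0$ is an arbitrary table. The model has *size* $L$ if $\|\tau\|,\|\tau^{-1}\|,\|V\|\le L$, the top-degree part of each $\tau_i$ has norm at least $1/L$, and each factor's thresholds lie in $[-L,L]$ at mutual distance at least $1/L$.

The choice of $V$ covers correlated Gaussians and causal models with polynomial mechanisms and additive Gaussian noise. The table can encode any decision rule, and it can also reweight or forbid combinations of concepts.

A threshold $\theta$ of factor $i$ has the probe $(\tau_i-\theta)/\|\tau_i-\theta\|$, steered by $t=z_i$. Its **effect** is the maximum of $|\int\psi\,d\sigma|$ over unit-norm polynomials $\psi$ of degree at most $k$ in the other factors. When $e^{-V}$ is the density of $z$, the choice $\psi=1$ gives $|\partial\Pr(c=1)/\partial\theta|$. This is the average causal effect of the concept at its threshold, weighted by the density there.

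**Theorem 3.** *For every $k$ there is a constant $C$ such that, in any quantized model of size $L\ge n$ with $(\mathbb E|h|^C)^{1/C}\le L$, the algorithm with suitable parameters uses at most $L^C/\varepsilon^2$ samples and operations and, with probability at least $0.9$:*

- *(i) every threshold of effect at least $1/L$ has its probe within $\varepsilon$ of an output, up to sign;*
- *(ii) every output is within $\varepsilon$ of the probe of some threshold, up to sign.*

*If all effects are nonzero, then $\Theta$ is a constant multiple of $\prod_{i,\theta}(\tau_i-\theta)$.*

Each probe is an affine function of its factor. We therefore recover the continuous factors up to permutation, scale and shift, including their values on prompts where they do not affect the behavior.

**Corollary 1.** *Consider a quantized model with binary concepts and several behaviors, each with its own table. A concept has nonzero effect on some behavior, and is therefore recovered for all large $L$, under either of these conditions:*

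- *(i) It belongs to the causal differentiating set of two behaviors that occur, whatever the size of that set.*
- *(ii) The density of $z$ is $e^{-V}$, and $\Pr(\text{behavior }a\mid s)\propto\exp(w_a^\top s)$ depends on this concept.*

*Proof.* For (i), apply the necessary condition in Definition 2 of Goyal et al. (2025) to the intervention on all other concepts. It shows that this concept differs between any two examples of the two behaviors. Hence each of the two lies on one side of the threshold, and its effect measure is nonzero and has one sign. For (ii), the behavior with the largest weight on this concept has a strictly positive effect measure. ∎

In this model, each of the two assumptions of Goyal et al. thus suffices without the other. Large differentiating sets cause no block ambiguity and do not enter the exponent.

## 5 Sensitivity to assumptions

**Noisy activations.** Suppose we observe $h+\zeta$, where $\zeta$ is independent of $(h,c)$ and has known moments obeying the bound in Theorem 2. The binomial formula recovers the required moments through a triangular system of bounded depth. The analysis of the seeds uses only condition (d). Theorem 2 therefore remains true if (d) holds for $h+\zeta$, even though the observed behavior probability may now be smooth. A further misspecification of $\varepsilon^2/(100L^C)$ in total variation costs at most $0.01$ in success probability, by coupling.

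**Vanishing effects.** Take standard Gaussian factors, thresholds at zero on an unknown set $I$, and $\Pr(c=1\mid z)=\frac12+\frac14\prod_{i\in I}\operatorname{sign}z_i$. All effects vanish once $|I|>k+1$. Multiplying the bits of a noisy parity example by independent half-normal variables produces a sample from this model. Removing the effect condition from Theorem 3 would therefore give a polynomial-time algorithm for learning parity with noise.

**Dense steering.** The moment order has to grow with $k$. By the theorem of Hobby and Rice (1965), some $\pm1$ step function with at most $k$ steps is orthogonal, under the Gaussian weight, to all polynomials of degree below $k$. Use it as the behavior along a hidden direction of a standard Gaussian. The moments of order below $k$ are then the same for every direction.

## 6 Related work

**Causal representation learning.** Identifiability is commonly obtained from paired perturbations (Ahuja et al., 2022), or from labels or environments whose number grows with the number of factors (Khemakhem et al., 2020; Rajendran et al., 2024). Polynomial mixing appears in Ahuja et al. (2023), and Lee et al. (2026) give finite-sample guarantees with few environments. Barin-Pacela et al. (2024) identify quantized factors under arbitrary diffeomorphisms. They need discontinuities that cross the entire support, and their result is at the population level. Their mixing class is more general than ours, as is that of Goyal et al. (2025). Restricting it lets us handle partly visible boundaries from a single label in polynomial time.

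**Causal abstraction.** Distributed alignment search (Geiger et al., 2024) locates the variables of a given high-level model. Our steerings are bounded-degree versions of its alignment maps. Theorem 1 shows that under our assumptions, the abundance of explanations found by Sutter et al. (2025) shrinks to $O(n)$ concepts.

**Learning boundaries from moments.** General guarantees for Gaussian multi-index models are exponential in the number of linear features (Diakonikolas et al., 2025). The closest nonlinear result is that of Diakonikolas et al. (2026), who also integrate by parts along lines. They learn a predictor and need no conditioning assumption. In their lower bound all the quadratics depend on one projection, so steering is dense.

Recovering a boundary from linear Stokes equations is due to Lasserre and Putinar (2015); see also Batenkov (2009) and Bréhard et al. (2019). Vári-Kakas and Wiedmer (2026) use related equations to estimate a truncated Gaussian in time $n^{O(B)}/\varepsilon^2$, where $B$ is the degree of the whole boundary, and they leave recovery of the boundary open. In these methods the moment order grows with $B$, and hence with the number of concepts. Ours depends only on the boundaries met by one steering.

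We also borrow three ideas. Determinants of tangent vector fields come from Saito (1980). Equation (3) is a matrix-valued relative of the Christoffel–Darboux kernel used by Lasserre and Pauwels (2019). Recovering a factor from a truncated power-series root follows Kaltofen (1985).

## 7 Discussion and conclusion

A single behavior can reveal many nonlinear concepts, and the exponent of the search is governed by how sparsely each concept can be steered. The rule that combines the concepts never has to be learned.

These results are theoretical. The exponent $C$ is large, and Lemma 3 does not give it explicitly. Faithfulness excludes activations confined to a proper low-degree algebraic subset. We have not tested whether LM activations satisfy Assumption 1. Finding a practical version of (3), and weakening the polynomial form of the density along a steering, are the natural next questions.

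## References

K. Ahuja, J. Hartford, and Y. Bengio. 2022. Weakly supervised representation learning with sparse perturbations. *NeurIPS*.

K. Ahuja, D. Mahajan, Y. Wang, and Y. Bengio. 2023. Interventional causal representation learning. *ICML*.

V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, and P. Vincent. 2024. On the identifiability of quantized factors. *CLeaR*.

D. Batenkov. 2009. Moment inversion problem for piecewise D-finite functions. *Inverse Problems*.

B. Beauzamy, E. Bombieri, P. Enflo, and H. Montgomery. 1990. Products of polynomials in many variables. *Journal of Number Theory*.

F. Bréhard, M. Joldes, and J. B. Lasserre. 2019. On moment problems with holonomic functions. *ISSAC*.

I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis. 2025. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

I. Diakonikolas, D. Kane, M. Ma, L. Ren, and T. Tran. 2026. Beyond multi-index models: Learning intersections of degree-2 PTFs. arXiv:2611.05114.

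A. Geiger, Z. Wu, C. Potts, T. Icard, and N. Goodman. 2024. Finding alignments between interpretable causal variables and distributed neural representations. *CLeaR*.

N. Goyal, H. Daumé III, A. Drouin, and D. Sridhar. 2025. Causal differentiating concepts: Interpreting LM behavior via causal representation learning. *NeurIPS*.

C. Hobby and J. Rice. 1965. A moment problem in $L_1$ approximation. *Proceedings of the AMS*.

E. Kaltofen. 1985. Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization. *SIAM Journal on Computing*.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. 2020. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.

J. B. Lasserre and E. Pauwels. 2019. The empirical Christoffel function with applications in data analysis. *Advances in Computational Mathematics*.

J. B. Lasserre and M. Putinar. 2015. Algebraic-exponential data recovery from moments. *Discrete & Computational Geometry*.

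I. Lee, T. Jin, and B. Aragam. 2026. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.

A. H. Lightstone and A. Robinson. 1975. *Nonarchimedean Fields and Asymptotic Expansions*. North-Holland.

G. Rajendran, S. Buchholz, B. Aragam, B. Schölkopf, and P. Ravikumar. 2024. From causal to concept-based representation learning. *NeurIPS*.

K. Saito. 1980. Theory of logarithmic differential forms and logarithmic vector fields. *Journal of the Faculty of Science, University of Tokyo*.

D. Sutter, J. Minder, T. Hofmann, and T. Pimentel. 2025. The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability? *NeurIPS*.

A. Vári-Kakas and M. Wiedmer. 2026. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

## A Proofs

We write $a\lesssim b$ when $a\le L^Cb$ for a constant $C$ depending only on $k$ and $j$. These bounds never depend on $\varepsilon,\delta$ or $\eta$. Since $n\le L$, a polynomial of bounded degree has $\lesssim1$ coefficients. Boundedly many products, derivatives and compositions of such polynomials preserve the property $\|p\|\lesssim1$.

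We use three classical facts.

- **Bombieri's inequality** (Beauzamy et al., 1990, after homogenizing). For polynomials of bounded degree, $\|ab\|\ge\gamma\|a\|\|b\|$, where $\gamma>0$ depends only on the degrees.
- **Markov's inequality.** A polynomial of degree $d$ on an interval of length $\rho$ satisfies $\max|p'|\le(2d^2/\rho)\max|p|$.
- **Bloch's theorem.** If $G$ is holomorphic on the disc of radius $\rho$ about $u$, its image contains a disc of radius $\rho|G'(u)|/72$.

We also use an elementary bound. If $p$ is univariate of degree at most $d$, then $|p'|\ge\Lambda|p|$ with $p\not\equiv0$ forces a complex root within distance $d/\Lambda$. Hence
$$\operatorname{length}\{|p'|\ge\Lambda|p|\}\le2d^2/\Lambda.\tag{4}$$

### A.1 Isolating one boundary

Put $K=3k^3$ and $T\chi=v\chi-(vV)\chi$, so that $(T\chi)e^{-V}=\partial_t(\chi e^{-V})$.

**Lemma 1.** *Suppose (1) holds, with all steps at zeros of a polynomial $P(h)$ of degree at most $2k$.*

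*(a) The pair $(Pv,TP)$ lies in $\ker A$.*

*(b) Suppose $P=fR$. For $\deg\psi\le j$, the polynomial $\varphi=T^K(P^KR\psi)/K!$ has degree at most $D+j$. For every $(X,q)$ of degree at most $2k^2$,*
$$\mathbb E[c\,(X\varphi+q\varphi)]=-\int p_X\,\psi\,d\sigma,\qquad p_X=R^{K+1}(vf)^{K-1}Xf,\tag{5}$$
*and $\deg p_X\le D$.*

*Proof.* The degree bounds follow because $T$ raises degrees by at most $k^2-1$, and $\deg vf\le k^2-1$.

By Fubini's theorem we may fix $y$ and integrate over one interval $(t_0,t_1)$ on which $M$ is a positive constant. Finite endpoints are zeros of $P$. At an infinite endpoint $e^{-V}$ is integrable, so $V$ grows at least linearly and all boundary terms vanish.

(a) For any test polynomial $\varphi$, the integrand is $\partial_t(P\varphi e^{-V})$. Its integral is zero.

(b) Let $X_l$ be the components of $X$ in the coordinates $(t,y)$, and put $\tilde q=q+XV$. In these coordinates they all have degree at most $k(2k^2+k-1)<K$. With $G=P^KR\psi e^{-V}/K!$ we have $\varphi e^{-V}=\partial_t^KG$, and so
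$$(X\varphi+q\varphi)e^{-V}=\sum_lX_l\,\partial_t^K\partial_lG+\tilde q\,\partial_t^KG.$$
Integrate by parts $K$ times in $t$. The remaining integrals vanish by the degree bound. The last term gives no boundary contribution, because $G$ contains the factor $P^K$. The function $\partial_lG$ contains the factor $P^{K-1}$, so its only surviving boundary term is
$$X_l\,\partial_t^{K-1}\partial_lG=X_l\,(\partial_tP)^{K-1}(\partial_lP)\,R\psi e^{-V}.$$
The integral is therefore $\big[(vP)^{K-1}(XP)R\psi e^{-V}\big]_{t_0}^{t_1}$. The bracketed expression vanishes where $R=0$ and equals $p_X\psi e^{-V}$ where $f=0$. Multiplying by $M$, summing over intervals and integrating over $y$ gives (5). ∎

**Proof of Theorem 1.** Let $W(x)$ be the matrix whose columns are the fields $X$ from a basis of $\ker A$. Let $r$ be its rank over the field of rational functions. Let $\Theta$ be the greatest common divisor of its $r\times r$ minors, or $1$ if $r=0$. Then $\deg\Theta\le2k^2n$.

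Let $f$ be a differentiating concept. By (5) and Assumption 2, $f$ divides $p_X$ for each column $X$. Since $f$ is irreducible and does not divide $R\cdot vf$, it divides $Xf$. Consequently
$$(vf)\,W\equiv\big((vf)I-v\nabla f^\top\big)W\pmod f.$$
The matrix in parentheses annihilates $v$, which lies in the column space of $W$ by Lemma 1(a). So the right side has rank below $r$. Hence $f$ divides $(vf)^r$ times each $r\times r$ minor of $W$, and therefore divides $\Theta$. ∎

### A.2 The determinant has a valley

By Chebyshev's inequality, $\lesssim\eta^{-2}$ samples give $\|\hat A-A\|_{\rm op}\le\eta$ with probability $0.99$. We condition on such a sample. The matrix $S(x)$ is positive definite, so $\Delta$ is a positive polynomial of degree at most $d=4k^2n$. Moreover,
$$w^\top S(x)w=\max\big\{(w\cdot X(x))^2:\ \|(X,q)\|^2+\|\hat A(X,q)\|^2/\eta^2\le1\big\}.\tag{6}$$
Every feasible pair satisfies $\|A(X,q)\|\le2\eta$. Conversely, every element of $\ker A$ of norm at most $1/\sqrt2$ is feasible. Lemma 1(a) therefore gives
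$$w^\top S(x)w\gtrsim P(x)^2\,(w\cdot v(x))^2.\tag{7}$$

**Lemma 2.** *Let $f$ be $L$-conditioned and $f(x_0)=0$. Suppose that on the segment $\{x_0+se_i:0\le s\le\delta/4\}$ we have $|x|\lesssim1$ and $|R|,|vf|,|\partial_if|\gtrsim1$. If $\eta/\delta$ is a sufficiently small inverse power of $L$, then $|\partial_i\Delta|\ge\Delta/\delta$ on a subset of the segment of length $\gtrsim\delta$.*

*Proof.* Let $\Gamma=v^\top\operatorname{adj}(S)\,v$, a positive polynomial of degree at most $d$. Then
$$\Delta/\Gamma=(v^\top S^{-1}v)^{-1}=\min\{w^\top Sw:\ w\cdot v=1\}.$$
By (7), $\Delta\gtrsim s^2\Gamma$ on the segment.

For a feasible pair in (6), identity (5) and condition (c) give $\|p_X-bf\|\lesssim\eta$ for some $b$ of bounded degree. Evaluating at $x_0$ gives $|Xf(x_0)|\lesssim\eta$. The choice $w=\nabla f/vf$ now shows that $\Delta(x_0)\lesssim\eta^2\Gamma(x_0)$.

Put $\rho=\delta/4$, and let $\Gamma^*,\Delta^*$ be the maxima on the segment. By Markov's inequality, $\Gamma\ge\Gamma^*/2$ on a subinterval of length $\rho/(4d^2)$. At its right endpoint $s\gtrsim\delta$, so $\Delta^*\gtrsim\delta^2\Gamma^*$. For small $\eta/\delta$ it follows that $\Delta(x_0)\le\Delta^*/2$.

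The positive part of $\partial_i\Delta$ thus has integral at least $\Delta^*/2$. Points where $\partial_i\Delta<\Delta^*/\delta$ contribute at most $\Delta^*/4$. Since $\partial_i\Delta\le2d^2\Delta^*/\rho$ throughout, the remaining points have total length at least $\rho/(8d^2)$. ∎

### A.3 One boundary point determines the probe

**Lemma 3.** *Let $f$ be a probe of degree $e$ satisfying condition (b). Suppose that $f(x_0)=0$, $|x_0|\le L$ and $|\partial_1f(x_0)|\ge1/L$. Let $Jp$ be the Taylor coefficients at $x_0$, up to order $k^2$, of $p$ restricted to $\{f=0\}$ and viewed as a function of $x_2,\dots,x_n$. Then $\operatorname{dist}(p,\mathbb Rf)\lesssim\|Jp\|$ for all $p$ of degree at most $e$.*

*Proof.* Note that $Jf=0$. If no exponent works, there are examples indexed by $m=1,2,\dots$, each with its own $L\ge n\ge2$, in which $p\perp f$, $\|p\|=1$ and $\|Jp\|\le L^{-m}$. Translate $x_0$ to the origin. This preserves degrees and products, and distorts norms by factors $\lesssim1$.

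*An asymptotic field.* Fix a nonprincipal ultrafilter on the indices, and read all statements about sequences along it. Call a real sequence *moderate* if it is at most $L^C$ in absolute value for some $C$, and *negligible* if it is at most $L^{-C}$ for every $C$. Moderate sequences modulo negligible ones form a field $\mathbb F$ of characteristic zero (Lightstone and Robinson, 1975).

A *frame* $I$ is a sequence of sets of variables, of bounded size, each containing $x_1$. Setting the other variables to zero gives polynomials $f_I,p_I$ over $\mathbb F$ in finitely many variables. Since $f_I(0)=0\ne\partial_1f_I(0)$, exactly one irreducible factor $a_I$ of $f_I$ vanishes at $0$. Normalize it by $\partial_1a_I(0)=1$, and write $f_I=a_Ib_I$.

If $I\subset I'$, the restriction of $a_{I'}$ divides $f_I$ and vanishes at $0$, so it is a multiple of $a_I$. Choose a frame $I_0$ maximizing $e'=\deg a_{I_0}$. Then for $I_0\subset I\subset I'$, the polynomials $a_{I'},b_{I'}$ restrict exactly to $a_I,b_I$.

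*Gluing the factors.* We claim that $e'=e$. For each index $m$ and each monomial $\alpha$ of degree at most $k$, let $I^\alpha$ consist of $I_0$ and the variables of $\alpha$. Choose real polynomials $a^\alpha,b^\alpha$ in these variables, of degrees at most $e'$ and $e-e'$, with $a^\alpha(0)=0$ and $\partial_1a^\alpha(0)=1$. Choose them so that $\|f|_{I^\alpha}-a^\alpha b^\alpha\|$ is within $L^{-m}$ of its infimum.

Along any sequence of monomials this residual is negligible, because $a_{I^\alpha}$ and $b_{I^\alpha}$ have real lifts. Also $\|a^\alpha\|\ge1$ and $|b^\alpha(0)|\gtrsim1$, so Bombieri's inequality shows that both factors are moderate. By uniqueness they reduce to $a_{I^\alpha}$ and $b_{I^\alpha}$.

Define real polynomials $a,b$ in all $n$ variables by taking the coefficient of each monomial $\alpha$ from $a^\alpha$ and $b^\alpha$. Their restrictions to any frame $I\supset I_0$ reduce to $a_I,b_I$. Take a frame containing the monomial with the largest coefficient in $f-ab$. That coefficient is then negligible. There are $\lesssim1$ monomials, so $\|f-ab\|$ is negligible. Condition (b) forces $e'=e$. Thus $f_I$ is irreducible of degree $e$ for every $I\supset I_0$.

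*Conclusion.* For such a frame with $p_I\ne0$, the resultant of $f_I$ and $p_I$ in $x_1$ has total degree at most $k^2$ and lies in the ideal $(f_I,p_I)$. Substitute the formal solution $x_1=x_1(x_2,\dots)$ of $f_I=0$. Since $Jp$ is negligible, the resultant vanishes to order greater than $k^2$, so it is zero. Hence $p_I$ is a scalar multiple of $f_I$.

However, some $2\times2$ minor of the coefficient vectors of $p$ and $f$ has absolute value $\gtrsim1$. A frame containing $I_0$ and the two monomials of that minor gives a contradiction. ∎

### A.4 Level sets follow the boundary

**Lemma 4.** *Let $f$ be a probe satisfying condition (b), and let $\kappa\gtrsim1$ and $\delta_1\lesssim\delta$. Suppose there are $\lesssim1/\delta$ seeds. Take $\varepsilon'/\varepsilon$ and then $\delta/\varepsilon'$ to be sufficiently small inverse powers of $L$. With probability at least $1-1/(200k^2n)$, every accepted seed with $|f(x)|\le\delta_1$ and $\max_i|\partial_if(x)|\ge\kappa$ outputs a polynomial within $\varepsilon$ of $\pm f$.*

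*Proof.* Write $f_i=\partial_if$. For each $i$ consider the set
$$\Omega_i=\{|x|\le L+1,\ |f|\le\delta_1,\ |f_i|\ge\kappa/2\}$$
and the fields $Z_0=\delta\,\partial_i$ and $Z_l=f_i\partial_l-f_l\partial_i$ for $l\ne i$.

*Step 1: derivatives are rarely large.* We claim that for each such field $Z$, each polynomial $F\not\equiv0$ of degree $\lesssim1$, and each $\Lambda$ above a fixed power of $L$, a seed satisfies
$$\Pr\big(x\in\Omega_i,\ |ZF(x)|>\Lambda|F(x)|\big)\lesssim\delta/\Lambda.\tag{8}$$
Any one or two coordinates of a seed have conditional density $\lesssim1$ given all the remaining randomness. For $Z_0$, the claim thus follows from (4).

For $Z_l$, fix all coordinates except $x_i,x_l$, and fix a level $s\in[-\delta_1,\delta_1]$. The holomorphic implicit function theorem gives a radius $r_0\gtrsim1$ with the following property. Within distance $r_0$ of any point of $\Omega_i\cap\{f=s\}$, this plane curve is a graph $x_i=\gamma(x_l)$, and $\gamma$ extends holomorphically to a disc of radius $3r_0$. A number $\lesssim1$ of these arcs covers $\Omega_i\cap\{f=s\}$.

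On one arc put $G(u)=F(\gamma(u),u)$, so that $Z_lF=f_iG'$. If $G$ is constant there is nothing to prove. Otherwise Bézout's theorem shows that $G$ takes each value at most $N=k\deg F$ times.

Let $u$ be on the arc, at distance at least $\rho\le r_0$ from the zeros of $G$. By Bloch's theorem, the image of $\log G$ near $u$ contains a disc of radius $\rho|G'(u)/G(u)|/72$. This radius is at most $\pi N$, since a larger disc contains $N+1$ points congruent modulo $2\pi\sqrt{-1}$. Therefore $|Z_lF|>\Lambda|F|$ only within distance $\lesssim1/\Lambda$ of one of at most $N$ zeros. Integrating over $s$, with Jacobian $|f_i|\ge\kappa/2$, bounds the exceptional area by $\lesssim\delta/\Lambda$. This proves (8).

Apply (8) to $\Delta$ and to every polynomial obtained from it by fewer than $k^2$ of the fields. Take a union bound over these polynomials, the indices and the seeds, with $\Lambda$ a large power of $L$. With the stated probability, every seed $x\in\Omega_i$ satisfies
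$$|Z_{l_1}\cdots Z_{l_r}\Delta(x)|\lesssim\Delta(x)\qquad(r\le k^2).\tag{9}$$

*Step 2: comparing the two graphs.* Let $x$ be as in the lemma. Let $i^*$ maximize $|f_{i^*}(x)|$, and let $i$ be the algorithm's index. By (9), $|f_{i^*}\partial_i\Delta-f_i\partial_{i^*}\Delta|\lesssim\Delta$. Since $|\partial_i\Delta|\ge\max(\Delta/\delta,|\partial_{i^*}\Delta|)$, we get $|f_i|\ge\kappa/2$ for small $\delta$. Thus $x\in\Omega_i$.

Use the local coordinates $s=f/\delta$ and $u=(x_l)_{l\ne i}$. In them $\partial_s=Z_0/f_i$ and $\partial_{u_l}=Z_l/f_i$. By (9), all derivatives of $\Delta/\Delta(x)$ at the seed, up to order $k^2$, are $\lesssim1$. By acceptance, its $s$-derivative has absolute value $\gtrsim1$. The level set is therefore a graph $s=\omega(u)$ whose Taylor coefficients up to order $k^2$ are $\lesssim1$.

Let $x_i=H(f,u)$ be the inverse of the chart $(f,u)$. It is defined on a neighborhood of radius $\gtrsim1$, where its derivatives of bounded order are $\lesssim1$. The level set is $x_i=H(\delta\omega(u),u)$, and the boundary is $x_i=H(0,u)$. Let $J$ be the map of Lemma 3 at the boundary point with the same $u$ as the seed. Then
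$$\|J_xp-Jp\|\lesssim\delta\|p\|\qquad(\deg p\le k).$$

*Step 3: the output.* We have $\|J_xf\|\lesssim\delta$, so $f$ passes the test in step 4 of the algorithm. The output $p$ thus has degree at most $\deg f$ and $\|Jp\|\le2\varepsilon'$. Lemma 3, applied with a power of $L$ in place of $L$, gives $\operatorname{dist}(p,\mathbb Rf)\lesssim\varepsilon'$. Both polynomials have unit norm, so $p$ is within $\varepsilon$ of $\pm f$. ∎

**Proof of Theorem 2.** Fix an $L$-conditioned concept $f$, and let $h$ satisfy the event in (d) with $\rho=r_2$. Since $|vf(h)|\ge1/L$, some $i$ has $|\partial_if(h)|\ge2\kappa$, with $\kappa\gtrsim1$.

Choose $r_1\le1/n$ so that $|\partial_if|\ge\kappa$ and $|R|,|vf|\ge1/(2L)$ on the cube of half-side $r_1$ about $h$. Choose $r_2$ so that $|f(h+\xi)|\le\kappa r_1/4$ whenever $\xi_i=0$ and $\|\xi\|_\infty\le r_2$. Both choices depend only on $L$ and $k$.

With probability $1/n$, the long side of the random box has index $i$. Given the other coordinates of $\xi$, the line of possible seeds then crosses the boundary at a point with $|\xi_i|\le r_1/4$. By Lemma 2, each seed has probability $\gtrsim\delta$ of being accepted with $|f(x)|\lesssim\delta$ and $|\partial_if(x)|\ge\kappa$. With $\mathrm{poly}(L)/\delta$ seeds, such a seed occurs except with probability $1/(200k^2n)$, and Lemma 4 shows that its output is correct. By Theorem 1, the union bound is over at most $2k^2n$ concepts.

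By (4), each seed is accepted with probability $\lesssim\delta$. The expected number of outputs is therefore $\lesssim1$. We stop if it exceeds $100$ times this bound, which has probability at most $0.01$. The total failure probability is below $0.1$. Finally, $\delta,\eta\gtrsim\varepsilon$, so the total cost is $\lesssim\varepsilon^{-2}$. ∎

### A.5 Quantized models

We apply the preceding results with $k^2$ in place of $k$ and a power of $L$ in place of $L$. Let $P_l=\prod_\theta(z_l-\theta)$, taken over the thresholds of factor $l$. A threshold $\theta$ of factor $i$ satisfies Assumption 1 with $t=z_i$ and $R=P_i/(z_i-\theta)$.

Write $y$ for the other factors, $U(y)=V(\theta,y)$, and $M_\pm(y)$ for the table entries on the two sides of $\theta$. Then $d\sigma=(M_+-M_-)e^{-U}dy$.

**Lemma 5.** *For a suitable $j=j(k)$, every threshold of effect at least $1/L$ gives an $L^C$-conditioned differentiating concept.*

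*Proof.* Condition (a) is immediate. Let $\psi_0$ be a unit polynomial of degree at most $k$ with $|\int\psi_0\,d\sigma|\ge1/L$.

*Condition (d).* Put $w=(M_++M_-)e^{-U}$. On a $t$-interval of length $\gtrsim(1+|y|)^{-k}$ on either side of $\theta$, the table entry is constant and $V$ varies by at most $1$. Hence $w$ has finite moments, and
$$\int(1+|y|)^{k+1}w\,dy\lesssim\mathbb E(1+|z|)^{2k+1}\lesssim1.$$
Also $\int|\psi_0|w\ge1/L$ and $|\psi_0|\le(1+|y|)^k$. So $w$ has mass $\gtrsim1$ on a ball of radius $\lesssim1$. For $\rho$ below an inverse power of $L$, the slab $|t-\theta|\le\rho$ over this ball has probability $\gtrsim\rho$. On this slab $|h|\lesssim1$ and $|R|,|vf|\gtrsim1$.

*Condition (b).* Let $a,b$ be as in (b), and put $\zeta=\|f-ab\|$. We may assume that $\zeta$ is less than half the norm of the top-degree part of $f$. Then $\deg a+\deg b=\deg f$, so both factors are nonconstant. Normalize $\|a\|=1$. Bombieri's inequality gives $\|b\|\lesssim1$, and therefore both top-degree parts have norm $\gtrsim1$.

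In the coordinates $z$, both factors thus have nonconstant parts of norm $\gtrsim1$, while their product is within $\lesssim\zeta$ of an affine function. Substitute $\Lambda z$ for $z$, with $\Lambda\ge1$. Bombieri's inequality gives $\Lambda^2\lesssim\Lambda+\Lambda^{k^2}\zeta$. Taking $\Lambda$ to be a large power of $L$ yields $\zeta\gtrsim1$.

*Condition (c).* Given $p$, let $p_0(y)$ be its restriction to the boundary. Then $p=bf+p_0$ with $b$ of bounded degree, and $\deg_yp_0\le N$ for a constant $N$.

For each coordinate $l$ of $y$, put $T_l=\partial_l-\partial_lU$. Let $\beta_l(y_l)$ be the Lagrange polynomial equal to $(P_l')^{-N}$ at the thresholds of factor $l$, or zero if there are none. Its norm is $\lesssim1$. For a polynomial $\psi$ define
$$\chi=T_l^N(P_l^N\beta_l\psi)/N!,\qquad Q_l\psi=-T_l(\psi-\chi).$$
At each threshold $\chi=\psi$. On any $y_l$-interval between thresholds where $M_+-M_-\ne0$, integration by parts therefore gives
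$$\int p_0\,(Q_l\psi)\,e^{-U}dy_l=\int(\partial_lp_0)(\psi-\chi)\,e^{-U}dy_l=\int(\partial_lp_0)\,\psi\,e^{-U}dy_l.$$
The last equality uses $N$ further integrations by parts, whose boundary terms vanish because of the factor $P_l^N$. Infinite endpoints are treated as in Lemma 1. Since $M_+-M_-$ is constant on each such interval,
$$\int p_0\,Q_l\psi\,d\sigma=\int(\partial_lp_0)\,\psi\,d\sigma\qquad\text{whenever }\deg p_0\le N.\tag{10}$$

By Taylor's formula, the coefficient of $y^\alpha$ in $p_0$ equals $\sum_\lambda(-y)^\lambda\partial^{\alpha+\lambda}p_0(y)/(\alpha!\lambda!)$ for every $y$. Set
$$\psi_\alpha=\sum_{|\alpha+\lambda|\le N}\frac{Q^{\alpha+\lambda}\big[(-y)^\lambda\psi_0\big]}{\alpha!\,\lambda!},$$
composing the operators in any fixed order. This polynomial has bounded degree and norm $\lesssim1$. By (10), $\int p\,\psi_\alpha\,d\sigma$ equals that coefficient times $\int\psi_0\,d\sigma$. Choosing the largest coefficient gives $\|p_0\|\lesssim|\int p\,\psi_\alpha\,d\sigma|$. Returning to the coordinates $h$ and normalizing proves (c), and with it Assumption 2. ∎

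**Proof of Theorem 3.** Part (i) follows from Lemma 5 and Theorem 2.

For (ii), let $x$ be an accepted seed, and let $\rho$ be the minimum of $1$ and all the distances $|\tau_i(x)-\theta|$. The thresholds are separated, so $|P_i|\gtrsim\rho$ at $x$ for every $i$. Apply (7) to each field $\partial/\partial z_i$. These fields form a matrix whose inverse, the Jacobian of $\tau$, has norm $\lesssim1$. Hence $\lambda_{\min}(S(x))\gtrsim\rho^2$.

Write $S=BB^\top$ with $B(x)=E_x(I+\hat A^\top\hat A/\eta^2)^{-1/2}$. Then $\|\partial_lB(x)\|\lesssim1$, and so
$$1/\delta\le\max_l|\partial_l\log\Delta|=\max_l\big|2\operatorname{tr}(B^\top S^{-1}\partial_lB)\big|\lesssim\lambda_{\min}(S)^{-1/2}\lesssim1/\rho.$$
Thus $\rho\lesssim\delta$, and some threshold's probe satisfies $|f(x)|\lesssim\delta$. Whatever its effect, this probe satisfies condition (b) by the proof of Lemma 5, and $|\nabla f(x)|\gtrsim1$. Lemma 4 and a union bound over the at most $kn$ thresholds prove (ii).

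Finally, the fields $P_i\,\partial/\partial z_i$ are linear combinations of the columns of $W$, by Lemma 1(a). Their determinant is a nonzero constant times $\prod_iP_i$, because a polynomial map with a polynomial inverse has constant Jacobian determinant. So $W$ has rank $n$, and $\Theta$ divides $\prod_iP_i$. If all effects are nonzero, Lemma 5 with large $L$ and Theorem 1 show that each of the distinct irreducible factors $\tau_i-\theta$ divides $\Theta$. ∎
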